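# Storage Efficiency Thresholds for the Capacity of Energy Harvesting Sensor Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node that feeds its transmitter directly from the harvester and stores only the surplus can always ignore its battery. We ask when an infinite but lossy battery strictly increases its Shannon capacity over an AWGN channel. When the receiver knows the harvest, we give a necessary and sufficient condition for stationary ergodic harvests without leakage and for constant harvests with leakage. Without leakage it is an explicit threshold on the storage efficiency that depends only on the peak harvest. In the range where binary signaling is optimal without a battery, the gain at relative distance $\delta$ above a positive threshold is $\exp(-(\kappa+o(1))/\delta^2)$. We prove this, and find $\kappa$, for finite-valued positive harvests without leakage and for constant harvests with leakage. When there is no leakage and an iid harvest with essential bounds $0<y_{\min}\le y_{\max}<\infty$ is hidden from the receiver, the threshold in the low SNR limit is $\sqrt{y_{\min}/y_{\max}}$.

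## I. Introduction

A battery adds weight and cost to an energy harvesting node. It also keeps only a fraction $\beta_1$ of the energy put into it, and may leak an amount $\beta_2$ in every slot. Rajesh, Sharma and Viswanath [1] model both losses. They compare the Harvest-Use (HU) architecture, which has no buffer, with the Harvest-Use-Store (HUS) architecture, which stores whatever is not used at once. They conjecture a formula for the HUS capacity, and list that capacity as open in [2].

We study how good the buffer must be for the HUS capacity to exceed the HU capacity. One might expect any infinite buffer that can be charged to give some gain. We find a region of parameters in which the gain is exactly zero. There the HUS capacity is determined, and the formula conjectured in [1] fails.

We now review related work. With a lossless infinite buffer the capacity is that of an average power constraint ([1], [3]). Without a buffer one has Smith's peak-constrained channel [4], where binary signaling is optimal up to a known amplitude ([5], [6]). The bufferless node with a harvest hidden from the receiver is treated in [7], and lossless finite buffers in [8], [9]. Storage losses and leakage are studied in [10], [11] with a concave rate-power function in place of a code. The optimal policy of [10] bypasses the battery when the harvest lies between two levels, and never uses it for a constant harvest. In our setting the battery can also shape the codewords, and the answer is different.

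To our knowledge, neither the threshold for the Shannon capacity nor the behavior above it has been considered before. Our codes use rare large pulses, as in Verdú's capacity per unit cost [12]. Our converses bound the divergence from a reference output along the paths allowed by the constraint, as Thangaraj [13] does for runlength constraints.

Section II gives the model. Section III finds the threshold when the receiver knows the harvest, and Section IV the gain just above it. Section V treats a hidden harvest, and Section VI concludes.

## II. Model and notation

The channel is $W_k=X_k+N_k$ with iid $\mathcal N(0,1)$ noise, and rates are in nats. The harvest $\{Y_k\}$ is nonnegative, stationary ergodic and independent of the noise, with $0<\mathbb E Y<\infty$. Its essential infimum and supremum are $y_{\min}$ and $y_{\max}$.

Let $0<\beta_1\le1$ and $\beta_2\ge0$. The input must satisfy $X_k^2\le E_k+Y_k$. The buffer starts from $E_1=0$ and follows the HUS recursion of [1]:
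$$E_{k+1}=\big(E_k+\beta_1(Y_k-X_k^2)^+-(X_k^2-Y_k)^+-\beta_2\big)^+.\tag{1}$$
The input $X_k$ is a function of the message $M$ and $Y^k$. If it may depend on the whole harvest sequence, we say that the node has a *forecast*. Let $C$ be the capacity, and let $C_{HU}\le C$ be the capacity under the constraint $X_k^2\le Y_k$.

Write $\phi_x$ for the Gaussian density with mean $x$ and identity covariance, and $\phi=\phi_0$. For a reference density $Q$,
$$I(X;W)=\mathbb E\,D(\phi_X\|Q)-D(P_W\|Q).\tag{2}$$
Our converses drop the last term and apply Fano's inequality.

When $\beta_2=0$ we use the save-and-transmit argument of [3]. Suppose the inputs are drawn memorylessly given the harvest, and the increment in (1) is integrable with nonnegative mean. By the ergodic theorem, its partial sums up to time $n$ stay above $-o(n)$. An initial silence of arbitrarily small relative length then makes the codeword feasible with probability tending to one. On failure the node falls silent and we count an error.

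By [4], the channel with constraint $X^2\le y$ has a unique optimal input $X(y)$, which is symmetric and finitely supported. Let $C_0(y)$ be its capacity, $Q_y$ its output density, and $i_y(x)=D(\phi_x\|Q_y)$. The optimal input is characterized by
$$i_y(x)\le C_0(y)\quad\text{for }x^2\le y,\ \text{ with equality at the mass points.}\tag{3}$$

## III. Threshold with the Harvest Known at the Receiver

In this section and the next the receiver knows the harvest, so $C_{HU}=\mathbb E\,C_0(Y)$. We need two lemmas. The first says that stored energy is worth at most half a nat per unit, and nearly that much in a large pulse.

**Lemma 1.** For all $x$, $i_y(x)\ge x^2/2-\sqrt y|x|$. For $x^2\ge y$, $i_y(x)-C_0(y)\le(x^2-y)/2$.

**Proof:** We have $i_y(x)=x^2/2-\mathbb E\log(Q_y/\phi)(x+N)$, where $(Q_y/\phi)(w)=\mathbb E\,e^{wX(y)-X(y)^2/2}$. By Jensen's inequality the subtracted term is at most $\log\mathbb E\,e^{xX(y)}\le\sqrt y|x|$. It is also even and convex, hence nondecreasing in $|x|$. The second claim follows from $i_y(\sqrt y)\le C_0(y)$. ∎

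The divergence of $\phi_{\sqrt t}$ from the output of the equiprobable input $\pm\sqrt y$ is
$$\psi_y(t)=\tfrac12(t+y)-\mathbb E\log\cosh\big(\sqrt y(\sqrt t+N)\big).$$
Put $\Delta(y)=\psi_y(y)-\psi_y(0)$ and
$$\beta^*(y)=\frac{2\Delta(y)}y=1-\frac2y\,\mathbb E\log\frac{\cosh(y+\sqrt yN)}{\cosh(\sqrt yN)}.\tag{4}$$

**Lemma 2.** The function $\psi_y$ is convex. The function $\beta^*$ decreases continuously and strictly from $1$ to $\beta^*(\infty)=-1$. If $y_0$ is its zero, then $X(y)=\pm\sqrt y$ if and only if $y\le y_0$.

The binary range is known, with $\sqrt{y_0}\approx1.67$ ([5], [6]).

**Proof:** Let $m(x)=\mathbb E\tanh(\sqrt y(x+N))$, so that $2\psi_y'(x^2)=1-\sqrt y\,m(x)/x$. The derivative $m'$ is a convolution of two even unimodal functions, so it is nonincreasing on $[0,\infty)$. Since $m(0)=0$, the ratio $m(x)/x$ is nonincreasing, and $\psi_y$ is convex. Hence the binary input satisfies (3) exactly when $\Delta(y)\ge0$.

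Let $U$ be independent of $N$, with distribution function $(1+\tanh u)/2$. Then
$$\beta^*(y)=1-2\int_0^1\mathbb E\tanh(ry+\sqrt yN)\,dr=1-2\int_0^1\Pr\Big(\Big|\frac N{\sqrt y}+\frac Uy\Big|\le r\Big)dr.$$
Both summands have even, strictly unimodal densities, so shrinking either one strictly increases the probability. The probability tends to $0$ as $y\to0$ and to $1$ as $y\to\infty$. ∎

We weigh the energy that a letter stores against the information that it forgoes by defining
$$g(y)=\max_{x^2\le y}\big\{\beta_1(y-x^2)-\beta_2-2[C_0(y)-i_y(x)]\big\}.$$

**Theorem 1.** Suppose the receiver knows the harvest. If $g(Y)\le0$ a.s., then $C=C_{HU}$, even with a forecast. Otherwise $C>C_{HU}$ in each of the following cases:

- (i) $\beta_2=0$;
- (ii) the harvest is constant;
- (iii) the harvest is iid and the node has a forecast.

If $\beta_2=0$ or $y_{\max}\le y_0$, then $g(Y)\le0$ a.s. is equivalent to
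$$\beta_1-\frac{\beta_2}{y_{\max}}\le\beta^*(y_{\max}).\tag{5}$$

**Proof:** *Achievability:* Suppose $\Pr(g(Y)>0)>0$. Since $i_y$ is continuous, there are a rational $x$ and constants $\eta,b>0$ such that, with $s(y)=\beta_1(y-x^2)-\beta_2$, the set
$$S=\{y\in[x^2,b]:\ s(y)-2[C_0(y)-i_y(x)]\ge\eta\}$$
has positive probability. On $S$ we have $\eta\le s(y)\le b$.

Given harvests $y_1,\dots,y_{K+1}\in S$, consider the word
$$(x_1,\dots,x_{K+1})=(x,\dots,x,z),\qquad z^2=y_{K+1}+\sum_{k\le K}s(y_k).$$
It is feasible from every buffer level. By Lemma 1 and $C_0(y)\le y/2$,
$$\sum_{k\le K+1}[i_{y_k}(x_k)-C_0(y_k)]\ge\frac{K\eta}2-b\sqrt{K+1}-\frac b2.$$
Fix $K$ so that the right side is at least $1$.

In cases (ii) and (iii), divide time into blocks of length $K+1$ and send independent letters $X(Y_k)$. If all harvests of a block lie in $S$, replace the block by the word above with probability $\epsilon$. By (2), the mutual information of such a block increases by at least $\epsilon-O(\epsilon^2)$. Here the last term of (2) is at most $\epsilon^2$ times a $\chi^2$ divergence, which is uniformly bounded because $Q_y\ge e^{-b/2}\phi$. For small $\epsilon$, random coding over blocks gives $C>C_{HU}$.

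In case (i), when $Y_k=y\in S$, form the word for $y_1=\dots=y_{K+1}=y$. With probability $\epsilon$, send a uniformly chosen letter of it in place of $X(y)$. The mean buffer increment is nonnegative, and the mutual information of such a slot increases by at least $\epsilon/(K+1)-O(\epsilon^2)$. Save-and-transmit gives $C>C_{HU}$.

*Converse Part:* Suppose $g(Y)\le0$ a.s. We claim that in every slot
$$i_{Y_k}(X_k)-C_0(Y_k)\le\tfrac12(E_k-E_{k+1}).$$
If $X_k^2\ge Y_k$, then $E_k-E_{k+1}\ge X_k^2-Y_k$ and Lemma 1 applies. Otherwise (3) and $g\le0$ give
$$E_{k+1}-E_k\le\big(\beta_1(Y_k-X_k^2)-\beta_2\big)^+\le2[C_0(Y_k)-i_{Y_k}(X_k)].$$
Sum the claim over $k$ and use $E_1=0$. With the reference $\prod_kQ_{Y_k}$, (2) gives $I(M;W^n|Y^n)\le n\,\mathbb E\,C_0(Y)$.

*Closed form:* For $0<y\le y_0$, the expression defining $g$ is convex in $x^2$. Hence $g(y)=\max\{-\beta_2,\ \beta_1y-\beta_2-2\Delta(y)\}$, and $g(y)\le0$ exactly when $\beta_1-\beta_2/y\le\beta^*(y)$. The left side is nondecreasing in $y$, the right side is decreasing, and both are continuous. This gives (5) when $y_{\max}\le y_0$.

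If $y>y_0$, then $X(y)$ has a mass point with $x^2<y$, so $g(y)>0$ when $\beta_2=0$. Thus for $\beta_2=0$ and $y_{\max}>y_0$ both conditions fail. ∎

Without leakage, therefore, the threshold depends on the harvest only through its peak. The mean, which alone determines the capacity of the ideal system, plays no role.

The rate conjectured in [1] is $\frac12\log(1+c)$, where $c$ solves $\beta_1\mathbb E(Y-c)^+=\mathbb E(c-Y)^++\beta_2$. For $Y\equiv P$ and $\beta_2=0$ it equals $\frac12\log(1+P)$ for every $\beta_1$. When $\beta_1\le\beta^*(P)$, Theorem 1 gives the strictly smaller capacity $C_0(P)$. So that rate is not achievable in general under (1). The equation for $c$ evaluates the storage loss at the mean energy, whereas the energy of a Gaussian letter fluctuates.

## IV. Capacity Just Above the Threshold

We now fix the harvest and $\beta_2$, and let $\beta_1$ decrease to the threshold (5). Define $\delta>0$ by
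$$\beta_1y_{\max}-\beta_2=(1+\delta)\,y_{\max}\beta^*(y_{\max}).$$
Constants in this section may depend on the harvest and on $\beta_2$, but not on $\delta$, which is assumed small. The next lemma shows how rarely a word must be sent for the last term of (2) to be harmless.

**Lemma 3.** Fix $y\le y_0$. Let $\pi\in\mathbb R^d$ satisfy $d+|\pi|^2=O(\delta^{-2})$, and let $Q=Q_y^{\otimes d}$. Put $R=D(\phi_\pi\|Q)+\delta^{-1}\log(1/\delta)$ and $\epsilon=e^{-R}$. Then, for small $\delta$,
$$D\big((1-\epsilon)Q+\epsilon\phi_\pi\,\|\,Q\big)\le2\epsilon.$$

**Proof:** Let $\Lambda=\log(\phi_\pi/Q)$. The log-likelihood ratio of the mixture is at most $\log(1+\epsilon e^\Lambda)$. Its mean under $Q$ is at most $\epsilon$, and its mean under $\phi_\pi$ is at most $\log2+\mathbb E(\Lambda(\pi+N)-R)^+$.

The function $\Lambda$ is Lipschitz with constant $L=|\pi|+\sqrt{yd}=O(1/\delta)$. Gaussian concentration [14] gives $\Pr(\Lambda-\mathbb E\Lambda>t)\le e^{-t^2/2L^2}$. Hence $\mathbb E(\Lambda(\pi+N)-R)^+\to0$, and the divergence is at most $\epsilon(1+\log2+o(1))$. ∎

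**Theorem 2.** Suppose the receiver knows the harvest and $y_{\max}<y_0$. As $\delta\downarrow0$,
$$\log(C-C_{HU})=-\frac\kappa{\delta^2}+O\Big(\frac1\delta\log\frac1\delta\Big)$$
in each of the following cases:

- (i) $\beta_2=0$ and the harvest takes finitely many values, all positive. Then $\kappa=2y_{\min}$.
- (ii) $Y\equiv P$ and $0<\beta_2<P(1-\beta^*(P))$. Then $\kappa=2P\,C_0(P)/\Delta(P)$.

The upper limit on $\beta_2$ only ensures that the threshold for $\beta_1$ is below $1$.

**Proof:** Put $\mu=1/(2(1+\delta))$. In case (ii) write $C_0=C_0(P)$, $\Delta=\Delta(P)$ and $s=\beta_1P-\beta_2$, so that $\mu s=\Delta$. For each harvest value $y$, let
$$H_y(x)=i_y(x)-C_0(y)-\mu(x^2-y)=\delta\mu x^2-\sqrt y|x|+O(1).$$
The estimate is uniform in $x$, because $i_y(x)=\psi_y(x^2)$ and $\log\cosh u-|u|$ is bounded. The function $H_y$ is convex in $x^2$ and vanishes at $\sqrt y$. Let $x_y=\sqrt y/(\delta\mu)$. For a large enough constant $c$ and small $\delta$, we have $H_y(x_y-c)<0$, and so
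$$H_y\le0\ \text{ on }[\sqrt y,\,x_y-c],\qquad 3\le H_y\le O(1)\ \text{ on }[x_y+c,\,x_y+c+1].\tag{6}$$

*Achievability, case (i):* Let $p_0$ and $p_1$ be the probabilities of $y_{\min}$ and $y_{\max}$. Put
$$z=x_{y_{\min}}+c,\qquad K=\frac{p_0(z^2-y_{\min})}{p_1\beta_1y_{\max}}=O(\delta^{-2}).$$
When $Y=y_{\min}$, send $z$ with probability $\epsilon$. When $Y=y_{\max}$, send $0$ with probability $K\epsilon$. Use $\pm\sqrt Y$ with the remaining probability. The mean buffer increment is zero, and
$$\mathbb E[i_Y(X)-C_0(Y)]=\epsilon p_0H_{y_{\min}}(z)\ge3\epsilon p_0.$$
By convexity of divergence, the last term of (2), averaged over $Y$, is at most
$$\tfrac12p_0D\big((1-2\epsilon)Q_{y_{\min}}+2\epsilon\phi_z\,\|\,Q_{y_{\min}}\big)+O(K^2\epsilon^2).$$
Choose $2\epsilon=e^{-R}$ with $R$ from Lemma 3 for $\pi=z$. Then $C-C_{HU}\ge(1-o(1))p_0\epsilon$. The lower bound follows because $i_{y_{\min}}(z)=2y_{\min}/\delta^2+O(1/\delta)$.

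*Achievability, case (ii):* Choose an integer $K$ such that $z=\sqrt{P+Ks}$ lies in the second interval of (6). Then $K=2P/(\Delta\delta^2)+O(1/\delta)$. The word $\pi=(0,\dots,0,z)$ of length $K+1$ is feasible, and
$$D(\phi_\pi\|Q_P^{\otimes(K+1)})=(K+1)C_0+H_P(z).$$
In each block send $\pi$ with the probability $\epsilon$ of Lemma 3, and otherwise send independent letters $\pm\sqrt P$. By (2), $C\ge C_0+\epsilon/(K+1)$, which is the lower bound.

*Converse Part:* Put $x_-=x_{y_{\min}}-c$. In both cases,
$$i_{Y_k}(X_k)-C_0(Y_k)\le\mu(E_k-E_{k+1})\quad\text{whenever }|X_k|\le x_-.\tag{7}$$
For $X_k^2\ge Y_k$ this follows from (6). For $Y_k=y$ and $X_k^2=\tau y$ with $\tau<1$, convexity bounds the left side by $-(1-\tau)\Delta(y)$, while $E_{k+1}-E_k\le(1-\tau)(\beta_1y-\beta_2)$. Finally, $\mu(\beta_1y-\beta_2)\le\Delta(y)$. This is an equality in case (ii), and follows from the monotonicity of $\beta^*$ in case (i).

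For larger letters we use the density $f(w)=\frac12e^{-|w|}$, which satisfies $D(\phi_x\|f)\le|x|+1$.

*Case (i).* Take the reference $Q_y'=(1-\epsilon)Q_y+\epsilon f$, where $\epsilon=e^{-R}$ and
$$R=\mu(x_-^2-y_{\max})-x_--1=2y_{\min}/\delta^2+O(1/\delta).$$
Always $D(\phi_x\|Q_y')\le i_y(x)+2\epsilon$. For $|x|>x_-$ we also have $D(\phi_x\|Q_y')\le R+|x|+1\le\mu(x^2-y)$. With (7), every slot therefore satisfies
$$D(\phi_{X_k}\|Q'_{Y_k})\le C_0(Y_k)+2\epsilon+\mu(E_k-E_{k+1}).$$
Summing gives $C\le C_{HU}+2\epsilon$.

*Case (ii).* Here we use a reference with memory. Cut a feasible codeword into segments, starting a new one at every slot with $E_k=0$. Call a segment *profitable* if $\sum[i_P(x_k)-C_0]>0$ over it. We show that such a segment is long and almost silent.

By (7), a profitable segment contains a letter with $|x_k|>x_-$. The buffer gains at most $s$ per slot, so the length $\ell$ of the segment satisfies
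$$\ell\ge K_-:=(x_-^2-P)/s=2P/(\Delta\delta^2)+O(1/\delta).\tag{8}$$

Let $e(x)=\beta_1(P-x^2)^+-(x^2-P)^+-\beta_2$ and $r(x)=i_P(x)-C_0+e(x)/2$. The leakage is paid in full in every slot of a segment except possibly the last, so $\sum e(x_k)\ge-\beta_2$. Thus $\sum r(x_k)>-\beta_2/2$ on a profitable segment.

For $x^2\le P$, convexity gives $r(x)\le\delta\Delta-\beta_2x^2/(2P)$. For $x^2>P$, Lemma 1 gives $r(x)\le-\beta_2/2$, and also $r(x)=-\sqrt P|x|+O(1)$. Since $\beta_2>0$, there is a constant $c_1>0$ such that
$$r(x)\le\delta\Delta-c_1\min(x^2,|x|)\quad\text{for all }x.$$
Together with (8), this shows that $\sum\min(x_k^2,|x_k|)=O(\delta\ell)$ on a profitable segment.

The density $V=(1-\delta)\phi+\delta f$ satisfies
$$D(\phi_x\|V)\le2\delta+(2+\log(1/\delta))\min(x^2,|x|).$$
To see this, keep only the first component when $|x|\le1$ and only the second when $|x|>1$. Using (8) again, there is a constant $c_2$ such that on every profitable segment
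$$\log(\ell(\ell+1))+\sum D(\phi_{x_k}\|V)\le c_2\ell\,\delta\log(1/\delta).\tag{9}$$

Put $R=K_-(C_0-c_2\delta\log(1/\delta))$ and $\epsilon=e^{-R}$. Build a reference process by concatenating independent pieces:

- with probability $1-\epsilon$, a piece is one sample from $Q_P$;
- with probability $\epsilon/(\ell(\ell+1))$, it is $\ell$ independent samples from $V$, for $\ell\ge1$.

Let $Q^{(n)}$ be the density of its first $n$ samples. Given a codeword, bound $Q^{(n)}$ below by a single term of this mixture: each profitable segment is one piece of the second kind, and every other slot is a piece of the first kind.

In the resulting bound on $D(\phi_{x^n}\|Q^{(n)})$, an unprofitable segment contributes at most $\ell(C_0+2\epsilon)$. By (8) and (9), a profitable one contributes at most $R+c_2\ell\,\delta\log(1/\delta)\le\ell C_0$. Hence $C\le C_0+2e^{-R}$, which is the upper bound. ∎

In these cases the gain vanishes faster than any power of $\delta$, so the transition is of infinite order. For a constant harvest, every fixed positive leakage allowed in (ii) multiplies $\kappa$ by the same factor $C_0/\Delta>1$. Without leakage, the silent slots that pay for a pulse can be scattered over a long time. With leakage they must be packed just before the pulse, and the whole pattern has to be rare.

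The proof also shows how large the buffer must be for a constant harvest $P<y_0$. Inequality (7) survives if the buffer is capped, so a size of at most $x_-^2-P$ gives no gain. The block code of case (ii), which also works for $\beta_2=0$, gives a gain with size $z^2-P$. The smallest useful size is therefore $4P/\delta^2+O(1/\delta)$.

### A. Example 1

Take the harvest of Example 1 in [1], uniform on $\{0.25,0.5,0.75,1\}$, with unit noise and no leakage. Numerically $C_0(1)\approx0.337$ and $\Delta(1)\approx0.211$. The buffer helps exactly when $\beta_1>\beta^*(1)\approx0.42$, and $\kappa=1/2$. In the throughput model of [10] with rate $\frac12\log(1+p)$, storage pays only when $\beta_1>(1+y_{\min})/(1+y_{\max})=0.625$.

For $Y\equiv1$, the buffer helps exactly when $\beta_1-\beta_2>\beta^*(1)$. Here $\kappa=2$ without leakage and $\kappa\approx3.2$ with it.

## V. Threshold with the Harvest Hidden from the Receiver

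Now the receiver sees only $W^n$. Assume $0<y_{\min}\le y_{\max}<\infty$, and put $\rho=\sqrt{y_{\min}/y_{\max}}$ and $a_k=\sqrt{Y_k}$. Let $B_k$ be iid uniform signs.

For a bounded random vector $u$, let $P_u$ be the law of $u+N$, and let
$$J(u)=D(P_u\|\phi)=\tfrac12\mathbb E|u|^2-I(u;u+N).$$
For two such vectors, let hats denote conditional means given $Z_t=(\sqrt t\,u+N',\sqrt{1-t}\,v+N'')$, with independent standard noises. By the I-MMSE formula [15], the derivative of $I(u,v;Z_t)$ in the SNR of either component is half the minimum mean square error of that component. Hence
$$J(u)-J(v)=\frac12\int_0^1\mathbb E\big[|\hat u|^2-|\hat v|^2\big]dt.\tag{10}$$

**Theorem 3.** Suppose the receiver does not know the harvest.

(a) If $\beta_1\le\rho(\rho-y_{\max})$, then $C=C_{HU}$, and this rate is achieved by $X_k=B_ka_k$. This holds for every stationary ergodic harvest with the above bounds and every $\beta_2$, even with a forecast.

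(b) Let $\beta_2=0$ and $Y_k=\theta Y_k'$ for a fixed iid sequence $\{Y_k'\}$, with no forecast. If $\beta_1<\rho$, then $C=C_{HU}$ for all small $\theta$. If $\beta_1>\rho$, then $C>C_{HU}$ for all small $\theta$.

**Proof:** *Achievability:* Let $X_k=B_ka_k$. The processes $\{W_k\}$ and $\{(B_k,W_k)\}$ are stationary ergodic. They have finite relative entropy rate with respect to iid Gaussian outputs and independent signs. By [16], the normalized log-densities of such processes converge a.s. and in mean. Hence the normalized information density converges, and $\lim I(B^n;W^n)/n$ is achievable without a buffer.

In (b), let $\beta_1>\rho$ and first take $\theta=1$. Let $S_0=\{a\le a_{\min}+\zeta\}$ and $S_1=\{a\ge a_{\max}-\zeta\}$, and put
$$u=a+\eta\Big[(1+\zeta)\frac{1_{S_0}}{\Pr(S_0)}-\frac{1_{S_1}}{\Pr(S_1)}\Big].$$
Then $\mathbb Eu>\mathbb Ea$. The mean buffer increment of the input $Bu$ is at least
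$$2\eta\big[\beta_1(a_{\max}-\zeta)-(1+\zeta)(a_{\min}+\zeta)\big]-O(\eta^2),$$
which is positive if $\zeta$, and then $\eta$, is small. At scale $\theta$, save-and-transmit with input $\sqrt\theta Bu$ achieves
$$I(Bu;W)-I(u;W|B)=\tfrac\theta2(\mathbb Eu^2-\operatorname{Var}u)+o(\theta)=\tfrac\theta2(\mathbb Eu)^2+o(\theta).$$
For small $\theta$ this exceeds the rate of $B\sqrt Y$, which is $C_{HU}$ by the converse below.

*Converse Part:* Fix a message, and let $u=u(Y^n)$ be the input vector. By the conditional Cauchy–Schwarz inequality, $\hat u_k^2\le\hat a_k\,\mathbb E[u_k^2/a_k\mid Z_t]$. So (10) gives
$$J(u)-J(a)\le\frac12\int_0^1\sum_k\mathbb E\Big[\frac{\hat a_k}{a_k}(u_k^2-Y_k)\Big]dt.\tag{11}$$

Let $Q$ be the output density of the input $(B_ka_k)_{k\le n}$, and put $F(x)=\mathbb E\log(Q/\phi)(x+N)$. Then $D(P_u\|Q)=J(u)-\mathbb EF(u)$. By sign symmetry, $D(P_a\|Q)$ equals $I_n$, the value of $I(B^n;W^n)$ for this input.

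The function $\log(Q/\phi)$ is even in each coordinate. Its second derivative in that coordinate is a conditional variance of $B_ka_k$, and so lies in $[0,y_{\max}]$. The function $F$ inherits both properties. Changing one coordinate at a time gives
$$F(a)-F(u)\le\tfrac12y_{\max}\sum_k(Y_k-u_k^2)^+.$$
Since $\rho\le\hat a_k/a_k\le1/\rho$, we obtain
$$D(P_u\|Q)\le I_n+\frac12\sum_k\mathbb E\big[\lambda(u_k^2-Y_k)^+-\lambda'(Y_k-u_k^2)^+\big]\tag{12}$$
with $\lambda=1/\rho$ and $\lambda'=\rho-y_{\max}$. By (1), $\sum_k(u_k^2-Y_k)^+\le\beta_1\sum_k(Y_k-u_k^2)^+$. Thus $I(M;W^n)\le I_n$ whenever $\beta_1\le\lambda'/\lambda$, which proves (a).

For (b), use $I(M;W^n)\le\sum_kI(M,Y^{k-1};W_k)$. Given $(M,Y^{k-1})$, the input is a function $u$ of the independent harvest $Y_k$. It therefore suffices to prove (12) for $n=1$ with constants satisfying $\lambda'/\lambda\to\rho$ as $\theta\to0$.

Let $v=\min(|u|,a_{\max})$. A contraction does not increase conditional variance, so (10) gives $J(u)-J(v)\le\frac12\mathbb E(u^2-v^2)$. (This is a case of the contraction inequality of [17].)

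Now apply (11) to $v$. The means of $Z_t$ under any two harvest values are within $a_{\max}$ of each other, so the corresponding laws are within $a_{\max}$ in total variation. Since $0\le\hat a\le a_{\max}$, we get $|\mathbb E[\hat a\mid Y]-\mathbb Ea|\le y_{\max}$. Adding the two bounds gives (12) with
$$\lambda=\frac{\mathbb Ea+y_{\max}}{a_{\min}}\ge1,\qquad\lambda'=\frac{\mathbb Ea-y_{\max}}{a_{\max}}-y_{\max}.$$
Here $a$ scales as $\sqrt\theta$ and $y_{\max}$ as $\theta$, so $\lambda'/\lambda\to\rho$. ∎

At low SNR and without leakage, the threshold tends to $1$ if the receiver knows the harvest. For a hidden iid harvest it tends to $\rho$, which is $1/2$ for the harvest of Example 1. A hidden harvest acts like unknown fading, and the buffer can then help by evening out the amplitudes.

## VI. Conclusions

With the harvest known at the receiver, we found exactly when a lossy buffer increases capacity in three settings: no leakage, constant harvest, and iid harvest with a forecast. Under the assumptions of Theorem 2, the gain above the threshold is exponentially small in $\delta^{-2}$, with an exponent that jumps when leakage is introduced.

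For a random harvest with leakage and no forecast, our condition for zero gain is only sufficient. For a hidden harvest we located the threshold only for iid arrivals without leakage, in the low SNR limit. The HUS capacity with leakage well above the threshold remains open.
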